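# Controller order and performance in multi-band $H_\infty$ synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how much performance is lost by limiting the controller order to $N$ when $H_\infty$ specifications are imposed on adjacent frequency bands. The plant has one control input and one measurement, the bands partition the frequency axis, and each band carries one performance channel of arbitrary size. We assume that the controller acts on each channel throughout its band, and that the optimal value exceeds the lower bound obtained frequency by frequency. Then either the loss vanishes for large $N$, or it is of exact order $\sqrt N\exp(-\pi\sqrt{N/\kappa})$. The constant $\kappa$ is a sum over the band edges, each of which contributes zero or the reciprocal of a positive integer.

**Keywords** Banded $H_\infty$-norm · Multi-objective control · Controller order · Limits of performance · Rational approximation

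## 1 Introduction

Control specifications are often stated band by band. In their design of a longitudinal flight control system, Gabarrou, Alazard and Noll [1] minimize closed-loop gains on $[0,0.1]$ rad/s and constrain other gains on the adjacent band $[0.1,10]$ rad/s. They optimize controllers of low order, and they observe that imitating the bands by rational templates would enlarge the state space [1, Remark 5]. This suggests a quantitative question. How many controller states does a band edge cost, whatever the design method?

We answer this for single-loop plants, with one channel on each band of a partition of the frequency axis. Let $\gamma_N$ be the best performance at order $N$, and let $\gamma_\infty$ be its limit. Under two regularity hypotheses, stated in Sect. 2.2, either $\gamma_N=\gamma_\infty$ for large $N$, or

$$\gamma_N-\gamma_\infty\asymp\sqrt N\,e^{-\pi\sqrt{N/\kappa}},\qquad \kappa=\sum_{\text{edges}}\frac1{\nu_l}.$$

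Here $\asymp$ means that the ratio stays between two positive constants, and $\nu_l\in\{1,2,\dots,\infty\}$ is an order attached to each edge. For instance, a jump in the template of a scalar channel has order 1, and a corner has order 2.

Trade-offs between bands have a long history [2,3]. It is known that such programs lead to Nehari problems with discontinuous data [4,5], and banded norms can be handled by non-smooth optimization [6] or by the generalized KYP lemma [7]. Irrational optimal controllers are usually approached by rational approximation or by finite expansions of the Youla parameter [8,9], and error bounds exist for prescribed pole patterns [10]. We know of no earlier determination of the rate of $\gamma_N$ for a multi-band program.

The closest quantitative results belong to approximation theory. Newman [11] discovered root-exponential rates for $|x|$, Vyacheslavov [12] found the exact orders for $x^\alpha$ in $L^p$, and Stahl [13] found the exact constant in the uniform norm. For one scalar channel with a piecewise template, the Poisson formula relates our problem to one-sided $L^1$ approximation, and our rate is the one these results suggest.

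With different channels on the two sides of an edge there is no such reduction. The optimal Youla parameter may have a singularity $x^\alpha$ whose exponent depends on the plant, and the uniform approximation rate of $x^\alpha$ deteriorates as $\alpha\to0$. Nevertheless, $\alpha$ does not appear in our rate. The reason is that the singularity is cancelled by an opposite singularity of the dual solution. We prove this cancellation, and use it for both the lower and the upper bound.

Sect. 2 states the program and reduces it to a scalar problem. Sect. 3 describes the optimal controller near an edge. The main theorem is proved in Sect. 4. Sect. 5 treats hard constraints, piecewise templates, and an example which can be solved in closed form.

## 2 Multi-band synthesis

We write $j=\sqrt{-1}$, and $RH_\infty$ for the real, proper and stable rational functions. The letter $C$ denotes positive constants which may change from line to line.

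### 2.1 Optimization program

Consider a finite-dimensional, stabilizable and detectable plant with one control input and one measurement. Fix *edges* $0<\omega_1<\dots<\omega_J<\infty$, put $\omega_0=0$, $\omega_{J+1}=\infty$, and let $\Omega_i=[\omega_{i-1},\omega_i]$. Each band $\Omega_i$ carries a closed-loop channel $T_i$, which may be matrix-valued and may include rational weights. We study

$$\gamma_N=\inf\Big\{\max_{i=1,\dots,J+1}\|T_i\|_{\infty,\Omega_i}\;:\;K\text{ stabilizing, of order}\le N\Big\},\tag{1}$$

where $\|T\|_{\infty,\Omega}=\max_{\omega\in\Omega}\overline\sigma(T(j\omega))$. We put $\gamma_\infty=\lim\gamma_N$.

By the Youla parametrization [14],

$$T_i=U_i+V_iQ,\qquad Q\in RH_\infty,$$

where $Q$ is scalar, $U_i$ and $V_i$ are fixed real rational matrices, and $V_i$ has rank at most one. We write $\gamma(Q)$ for the objective in (1).

The controller and $Q$ are related by a Möbius transformation with fixed rational coefficients, so their degrees differ by a bounded amount. Our estimates are insensitive to such a shift, and we therefore work with $\deg Q$. Well-posedness may exclude one value of $Q(\infty)$. This does not affect the infima, since a small constant can be added to $Q$.

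### 2.2 Hypotheses

Minimizing at each frequency separately gives the lower bound

$$\gamma_0=\sup_{\omega\in[0,\infty]}\ \min_{q\in\mathbb C}\ \max_{i:\,\omega\in\Omega_i}\overline\sigma\big(U_i(j\omega)+V_i(j\omega)q\big)\le\gamma_\infty .$$

The symbol $\gamma_0$ is reserved for this bound. We assume throughout:

**(A1)** $U_i$ and $V_i$ are finite on the closed band $\Omega_i$, and $V_i$ does not vanish there.

**(A2)** $\gamma_\infty>\gamma_0$.

*Remark 1* Hypothesis (A1) is the usual rank condition of $H_\infty$ synthesis, imposed on each channel only in its own band. Hypothesis (A2) says that performance is limited by closed-loop stability, and not by a conflict at a single frequency.

### 2.3 Reduction to discs

For $\omega\in\pm\Omega_i$ let $D_i(\omega)=\{q:\overline\sigma(U_i(j\omega)+V_i(j\omega)q)\le\gamma_\infty\}$, and put

$$\Delta(Q)=\max_i\max_{\omega\in\Omega_i}\operatorname{dist}\big(Q(j\omega),D_i(\omega)\big).$$

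**Lemma 1** *The set $D_i(\omega)$ is a disc whose center $c_i$ and squared radius $\rho_i^2>0$ are rational in $\omega$. At each edge the two adjacent discs have a common interior point. Moreover, for $Q\in RH_\infty$,*

$$\gamma(Q)-\gamma_\infty\asymp\Delta(Q),\qquad\text{and}\qquad \inf_{Q}\max_i\max_{\Omega_i}\frac{|Q-c_i|}{\rho_i}=1.\tag{2}$$

*Proof* i) Let $\mathcal H(q)=\begin{bmatrix}\gamma_\infty I&T\\T^H&\gamma_\infty I\end{bmatrix}$ with $T=U_i+V_iq$. Then $q\in D_i$ if and only if $\mathcal H(q)\succeq0$. Choose $q_0$ with $\overline\sigma(T)\le\gamma_0$, so that $\mathcal H(q_0)\succ0$. At an edge we choose the same $q_0$ for both channels.

By (A1), $\mathcal H(q_0+p)$ is congruent to $I+p\,ab^H+\bar p\,ba^H$ with linearly independent vectors $a,b$. This matrix has at most one non-positive eigenvalue, and its determinant is $|1+p\,b^Ha|^2-|p|^2\|a\|^2\|b\|^2$. The coefficient of $|p|^2$ is negative. Hence $D_i=\{F_i\ge0\}$, where

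$$F_i(\omega,q):=\det\mathcal H(q)=w_i\big(\rho_i^2-|q-c_i|^2\big),\qquad w_i>0.\tag{3}$$

The coefficients are rational in $\omega$, and $q_0$ is an interior point.

ii) The function $g(q)=\overline\sigma(U_i+V_iq)$ is convex and uniformly Lipschitz. This gives $\gamma(Q)-\gamma_\infty\le C\Delta(Q)$. If $q\notin D_i$ and the segment $[q_0,q]$ meets the boundary at $q'$, convexity gives

$$g(q)-\gamma_\infty\ge(\gamma_\infty-\gamma_0)\,|q-q'|/|q'-q_0|,$$

which proves the reverse estimate. In particular $\inf\Delta=0$. Finally $g<\gamma_\infty$ in the interior of $D_i$, so no $Q$ stays in the interior of all the discs. This proves (2). □

Notice that $F_i(-\omega,\bar q)=F_i(\omega,q)$. After multiplying $F_i$ by a fixed even rational function which is positive on $\Omega_i$, we may assume that its coefficients are bounded on the whole axis.

## 3 The optimal controller

We pass to the unit disc by $z=(1-s)/(1+s)$. The bands and their mirror images become closed arcs which cover the circle. They meet at points $z_l,\bar z_l$, $l=1,\dots,J$, which we also call edges. We write $c,\rho,D$ for the piecewise defined center, radius and disc. A function $g$ is *real* if it equals $g^\#(z):=\overline{g(\bar z)}$. The facts on Hardy spaces used below can be found in [15].

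### 3.1 Duality

The following is the classical duality argument [15, Chap. IV]. Hypothesis (A2) serves to exclude point masses at the edges.

**Lemma 2** *There is a unique $Q_*\in H^\infty$ with $Q_*\in D$ almost everywhere on the circle. It is real, and there exists $h\in H^1$, $h\not\equiv0$, with $h(0)=0$ and*

$$h\,(Q_*-c)=\rho\,|h|\quad\text{a.e.}\tag{4}$$

*Proof* A weak-star cluster point of a sequence with $\Delta(Q)\to0$ lies in $D$ almost everywhere. Let $Q_*$ be any function of $H^\infty$ with this property.

By symmetrization and density of the polynomials, the infimum in (2) is unchanged when $Q$ ranges over the disc algebra. The Hahn–Banach theorem gives measures $\lambda_i$ on the closed arcs such that $\sum\lambda_i$ annihilates the disc algebra and

$$-\sum_i\int c_i\,d\lambda_i=\sum_i\int\rho_i\,d|\lambda_i|=1 .$$

By the F. and M. Riesz theorem, $\sum\lambda_i=h\,d\theta$ with $h\in H^1$, $h(0)=0$. Thus the singular parts of the $\lambda_i$ consist of opposite masses $\pm m$ at each edge.

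Let $c_\pm,\rho_\pm$ describe the two discs at an edge. The masses contribute at most $|m||c_+-c_-|$ in modulus to the first sum, and $|m|(\rho_++\rho_-)$ to the second. By Lemma 1 the latter is strictly larger unless $m=0$. The absolutely continuous parts contribute $\int h(Q_*-c)\,d\theta$ and $\int\rho|h|\,d\theta$. Equality of the two sums therefore forces all masses to vanish, and it forces (4) with $h\not\equiv0$.

As $h\ne0$ almost everywhere, (4) determines $Q_*$. Uniqueness gives $Q_*^\#=Q_*$. □

### 3.2 Normal form at an edge

Near an edge we use the coordinate $x$ given by $z=z_le^{jx}$. The disc corresponds to $\operatorname{Im}x>0$. Subscripts $\pm$ refer to the arcs $\pm x>0$, whose data extend holomorphically to a neighborhood of $x=0$. Put

$$G_\pm=\frac1{\sqrt{2\rho_\pm}}\begin{bmatrix}1&-j\\ c_\pm+\rho_\pm&j(\rho_\pm-c_\pm)\end{bmatrix},\qquad\det G_\pm=j .$$

For real $x$ and $(u,v)^\top=G_\pm\xi$, direct computation gives

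$$\rho_\pm^2|u|^2-|v-c_\pm u|^2=2\rho_\pm\operatorname{Im}(\bar\xi_1\xi_2),\qquad v-c_\pm u=\rho_\pm\bar u\iff\xi\in\mathbb R^2 .\tag{5}$$

The form $\operatorname{Im}(\bar\xi_1\xi_2)$ is invariant under $SL_2(\mathbb R)$.

The next lemma uses the classical local analysis of a Riemann–Hilbert problem at a jump [16]. Its last assertion is the cancellation announced in the introduction.

**Lemma 3** *There exist $r_0\in(0,1)$, $\beta\in(0,\frac12)$, and at each edge $2\times2$ matrices $G(x)$, $A(x)$, holomorphic near $|x|\le r_0$, with the following properties. The matrix $G$ is invertible. The matrix $A$ is traceless, real for real $x$, and has its spectrum in $|\operatorname{Re}a|<\beta$. Writing $X(x)=G(x)x^{A(x)}$, we have:*

*(a) $G_\pm^{-1}X\in SL_2(\mathbb R)$ for $\pm x>0$.*

*(b) There is a real holomorphic vector $Y=(u,Q_*u)^\top$ on the disc which extends across the circle except at the edges. Near an edge, $Y$ is the first column of $X$ times $x^mk(x)$, with an integer $m\ge0$ and a holomorphic zero-free $k$.*

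*(c) The function $h$ in Lemma 2 can be chosen such that $|h|\asymp|X_{11}|^2$ near each edge. Then*

$$|h|\,|F_\mp(Q_*)|\asymp|A_{21}(x)|\qquad\text{for }\pm x>0.\tag{6}$$

*Proof* i) Factor $h=z\,\mathcal I g^2$, with $g\in H^2$ outer and $\mathcal I\not\equiv-1$ inner. Put $u=g(1+\mathcal I)$. On the circle $zu^2=h|1+\mathcal I|^2$, so (4) gives

$$z\,u\,(Q_*-c)=\rho\,\bar u .\tag{7}$$

This equation is real-linear in $u$, and $u^\#$ also solves it. Replacing $u$ by a nonzero one of $u\pm u^\#$, we may assume $u^\#=\pm u$.

Locally put $W=z^{1/2}(u,Q_*u)^\top$. By (5) and (7), $G_\pm^{-1}W$ has real boundary values for $\pm x>0$. The same holds along every open arc. As $u\in H^2$, Schwarz reflection extends $W$ across the open arcs.

ii) Let $\xi=G_+^{-1}W$ and $L=G_+^{-1}G_-$. Write $\xi^*(x)=\overline{\xi(\bar x)}$, without transposition. The continuation of $\xi$ to the lower half-disc is $\xi^*$ through $x>0$, and $M\xi^*$ through $x<0$, where $M=L(L^*)^{-1}$. We have $\det M=1$ and $M^*=M^{-1}$. For real $x$ near 0, computation and Lemma 1 give

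$$\operatorname{tr}M=\frac{\rho_+^2+\rho_-^2-|c_+-c_-|^2}{\rho_+\rho_-}>-2 .\tag{8}$$

Hence $M(0)$ has no eigenvalue in $(-\infty,0]$. With the principal logarithm, put $A_0=(2\pi j)^{-1}\log M$. For small $r_0$ this matrix is holomorphic and traceless, satisfies $A_0^*=A_0$, and has its spectrum in a strip $|\operatorname{Re}a|<\beta<\frac12$. The vector $\xi_0=x^{-A_0}\xi$ is single-valued on the punctured disc and real for $x>0$.

iii) Since $u\in H^2$, the area integral of $\|\xi\|^2$ over the upper half-disc of radius $r$ is $O(r)$. The same holds for its two continuations. The sub-mean value inequality on discs of radius $|x|/2$ gives $\xi=O(|x|^{-1/2})$. Therefore $\xi_0=O(|x|^{-1/2-\beta})$, and its singularity is removable.

Write $\xi_0=x^m\eta$ with $\eta(0)\ne0$. Choose a holomorphic matrix $B$, real for real $x$, with determinant 1 and first column $\eta$. Put $A=B^{-1}A_0B$ and $G=G_+B$. Then $W$ is $x^m$ times the first column of $X$. This proves (b), after multiplying the vector by $j$ if $u^\#=-u$.

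iv) From $M=e^{2\pi jA_0}$ we see that $L^{-1}e^{\pi jA_0}$ is real for real $x$. This gives (a). It also gives

$$G_\mp^{-1}X\in SL_2(\mathbb R)\,e^{\mp\pi jA}\qquad\text{for }\pm x>0 .$$

With $\alpha^2=-\det A$ we have $e^{\mp\pi jA}=\cos(\pi\alpha)I\mp j\alpha^{-1}\sin(\pi\alpha)A$. Applying (3) and (5) to the first column of $X$, we obtain

$$|X_{11}|^2F_\mp(Q_*)=\mp\,w_\mp\rho_\mp\,\frac{\sin2\pi\alpha}{\alpha}\,A_{21}.$$

The quotient is bounded and bounded away from zero, because $\alpha$ is imaginary or lies in $(-\beta,\beta)$.

Finally, with $u$ as in (7), replace $h$ by $zu^2$ times the product over all $2J$ edges of $\big(-zz_l/(z-z_l)^2\big)^{m}$. These factors are positive on the circle, so (4) is preserved. Near each edge the new function satisfies $|h|\asymp|X_{11}|^2=O(|x|^{-2\beta})$. It therefore belongs to $H^1$, and (c) follows. □

For bounded $\arg x$ we have $\|X^{\pm1}\|\le C|x|^{-\beta}$. Since $X_{21}/X_{11}=Q_*$ is bounded, this implies

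$$C^{-1}|x|^\beta\le|X_{11}|\le C|x|^{-\beta}\qquad(\operatorname{Im}x\ge0).\tag{9}$$

### 3.3 The order of an edge

The *order* $\nu_l$ of the edge $\omega_l$ is one plus the order of vanishing of $A_{21}$ at $x=0$. We put $\nu_l=\infty$ if $A_{21}\equiv0$, and define

$$\kappa=\sum_{l=1}^J\frac1{\nu_l}\in[0,J].$$

By (6), the order can be read off as follows. Evaluate the slack of a channel at $Q_*$ just outside its band, and multiply by $|h|$. The product behaves like $|\omega-\omega_l|^{\nu_l-1}$.

*Remark 2* In this description one may use any $h'$ as in Lemma 2 which satisfies $C^{-1}|x|^b\le|h'|\le C|x|^{-b}$ on the half-disc for some $b<1$. Indeed, $h'/h$ is positive on both sides of the edge. By reflection and (9) it is meromorphic there, with an even order strictly between $-2$ and $2$. Hence $|h'|\asymp|h|$. In particular, $\nu_l$ does not depend on the choices made above.

## 4 Rate of convergence

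**Theorem 1** *Suppose program (1) satisfies (A1) and (A2). If $\kappa=0$, then $Q_*$ is rational, and $\gamma_N=\gamma_\infty$ for large $N$. If $\kappa>0$, there is a constant $C$ such that for all large $N$*

$$C^{-1}\sqrt N\,e^{-\pi\sqrt{N/\kappa}}\le\gamma_N-\gamma_\infty\le C\sqrt N\,e^{-\pi\sqrt{N/\kappa}} .\tag{10}$$

Lemmas 4 and 5 give the lower bound, and Lemmas 6–8 the upper bound. We start with a version of Newman's inequality [11] for several points.

**Lemma 4** *Let $p$ be a monic polynomial with simple real roots $y_l$, and let $y_l(t)=y_l+t+O(t^2)$ be the roots of $p-tp'$. For small $r>0$ there is a constant $C$ with the following property. If measurable sets $E_l\subset(0,r)$ coincide on $(\sigma,r)$, then for every $\zeta\in\mathbb C$*

$$\bigg|\sum_l\int_{E_l}\log\Big|\frac{y_l(-t)-\zeta}{y_l(t)-\zeta}\Big|\,\frac{dt}t\bigg|\le\frac{\pi^2}2+C\sigma .$$

*Proof* Let $y_k$ be a root nearest to $\zeta$. For $l\ne k$ the logarithm is $O(t)$, uniformly in $\zeta$. We may therefore replace every $E_l$ by $E_k$ at a cost of $C\sigma$. The logarithms then add up to

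$$\log\Big|\frac{p(\zeta)+tp'(\zeta)}{p(\zeta)-tp'(\zeta)}\Big| .$$

This vanishes if $p(\zeta)p'(\zeta)=0$. Otherwise its modulus is at most $\log|(a+t)/(a-t)|$ with $a=|p(\zeta)/p'(\zeta)|$. The integral of this function over $(0,\infty)$ with respect to $dt/t$ is $\pi^2/2$. □

**Lemma 5** *Let $\kappa>0$ and $\Lambda=\pi\sqrt{N/\kappa}$. There exists $\vartheta>0$ such that, for large $N$, every $Q\in RH_\infty$ of degree at most $N$ satisfies $\Delta(Q)>\vartheta\sqrt Ne^{-\Lambda}$.*

*Proof* Suppose $\Delta(Q)\le\epsilon:=\vartheta\sqrt Ne^{-\Lambda}$, where $\vartheta\in(0,1)$ is fixed and $N$ is large. The constants below do not depend on $\vartheta$.

i) Put $f=h(Q_*-Q)$. By (4),

$$\operatorname{Re}f\ge|h|\big(\rho-|Q-c|\big)\ge-\epsilon|h| .$$

Since $f\in H^1$ and $f(0)=0$, the integral of $\operatorname{Re}f$ vanishes. Hence $\operatorname{Re}f$ and the middle term have $L^1$-norm at most $C\epsilon$. Kolmogorov's theorem states that the conjugate of a function $g\in L^1$ exceeds $\lambda$ in modulus on a set of measure at most $C\|g\|_1/\lambda$. We obtain

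$$\sum_i\int_{\Omega_i}|h|\,|F_i(Q)|\,d\theta\le C\epsilon,\qquad \operatorname{meas}\{|f|>\lambda\}\le C\epsilon/\lambda .\tag{11}$$

ii) From now on we use only the edges of finite order. Put $y=\omega^2$, $y_l=\omega_l^2$, $\chi_l=\prod_{k\ne l}(y-y_k)^{\lceil5\Lambda\rceil}$, and

$$\mathcal R=\frac{\sum_l\chi_l\,F_{l+1}(Q)}{\sum_l\chi_l\,F_l(Q)} .$$

The functions $F_i(Q)$ are even in $\omega$, uniformly bounded, and of degree one in each of $Q,\bar Q$. They are therefore rational in $y$, with a common denominator of degree at most $N+C$. So $\mathcal R$ is a quotient of polynomials in $y$ of degree at most $N+C\Lambda$. On a fixed neighborhood of $y_l$ we have $|\chi_k/\chi_l|\le2^{-5\Lambda}\le e^{-3\Lambda}$ for $k\ne l$.

iii) Take $y_l(t)$ and a small $r$ as in Lemma 4. Define $\delta_l$ by $\delta_l^{\nu_l}=Ne^{-\Lambda}$. At each of the points $y_l(\pm t)$, (6) shows that the channel of the opposite band satisfies

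$$|h|\,|F(Q)|\ge C^{-1}t^{\nu_l-1}-C|f| .$$

Call $t\in(\delta_l,r)$ exceptional for $l$ if, at one of the two points, the second term exceeds half of the first. Applying (11) on dyadic intervals, we see that these $t$ have $dt/t$-measure at most $C\epsilon\,\delta_l^{-\nu_l}\le C$.

Let $E_l$ be $(\delta_l,r)$ without the values exceptional for $l$, and without the values in $(1/N,r)$ which are exceptional for any edge. The sets $E_l$ coincide on $(1/N,r)$. Their $dt/t$-measures are

$$\mu_l=\log(1/\delta_l)+O(1)=(\Lambda-\log N)/\nu_l+O(1).$$

Let $g_l(t)$ be the sum of $\epsilon$, the value of $|h||F_{l+1}(Q)|$ at $y_l(t)$, and the value of $|h||F_l(Q)|$ at $y_l(-t)$. Then $\int_0^rg_l\,dt\le C\epsilon$ by (11).

Multiply the numerator and denominator of $\mathcal R$ by $|h|/\chi_l$. As $|h|\le C/t\le Ce^\Lambda$, the terms with $k\ne l$ contribute $O(e^{-2\Lambda})$. This is negligible against both $\epsilon$ and $t^{\nu_l-1}$. Thus neither sum vanishes identically, and for $t\in E_l$

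$$|\mathcal R(y_l(t))|\le C\,t^{1-\nu_l}g_l(t),\qquad|\mathcal R(y_l(-t))|^{-1}\le C\,t^{1-\nu_l}g_l(t).$$

iv) Jensen's inequality gives

$$\int_{E_l}\log(Ctg_l)\,\frac{dt}t\le\mu_l\log\frac{C\epsilon}{\mu_l}\le\mu_l(\log\vartheta-\Lambda+C).$$

Consequently,

$$\begin{aligned}\int_{E_l}\log\Big|\frac{\mathcal R(y_l(-t))}{\mathcal R(y_l(t))}\Big|\frac{dt}t&\ge2\mu_l\Big(\Lambda+\log\frac1\vartheta-C\Big)-\nu_l\log^2\delta_l\\&\ge\frac{\Lambda^2}{\nu_l}+\frac\Lambda{\nu_l}\log\frac1\vartheta-C\Lambda .\end{aligned}$$

The sum over $l$ is thus at least $\pi^2N+\kappa\Lambda\log(1/\vartheta)-C\Lambda$. On the other hand, apply Lemma 4 with $\sigma=1/N$ to each of the at most $2N+C\Lambda$ zeros and poles of $\mathcal R$. This bounds the same sum by $\pi^2N+C\Lambda$. For small $\vartheta$ we have a contradiction. □

For the upper bound we approximate all powers $x^a$ with one set of poles. We use the trapezoidal rule in a logarithmic variable, as in sinc approximation [17], with a node density which tapers toward the singularity, as in [18]. For $p\ge2$ and large $\Lambda$ put

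$$S_1=\{e^{-p\Lambda}\le|x|\le r_0,\ 0\le\arg x\le\pi\},\qquad S_2=\{\tfrac{r_0}2\le|x|\le r_0,\ -\tfrac\pi4\le\arg x\le\tfrac{5\pi}4\}.$$

**Lemma 6** *Fix an integer $\nu\ge1$, numbers $\eta>0$, $p\ge2$, and a compact subset $\mathcal A$ of the strip $-1<\operatorname{Re}a<0$. For large $\Lambda$ and $\delta=e^{-\Lambda/\nu}$ there is a function $R(x,a)$, holomorphic in $a$ on the strip and meromorphic in $x$ near $|x|\le r_0$, such that:*

*(a) Its poles are among at most $\Lambda^2/(2\pi^2\nu)+C\Lambda$ points of the negative imaginary axis, counted with multiplicity and independent of $a$. At distance at least $d\in(0,1]$ from these points, $|R|\le(\Lambda/d)^C$ for $a\in\mathcal A$.*

*(b) For $a\in\mathcal A$ and $x\in S_1\cup S_2$,*

$$|x^{-a}R(x,a)-1|\le\eta\Big(\frac\delta{|x|+\delta}\Big)^\nu .$$

*Proof* i) It suffices to approximate $s^a$, where $s=-jx/(4r_0)$. We have

$$s^a=-\frac{\sin\pi a}\pi\int_0^\infty\frac{t^a\,dt}{t+s},$$

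and $\big((s+\delta)^\nu-(\delta-t)^\nu\big)/(t+s)$ is a polynomial. Hence

$$(s+\delta)^\nu s^a=H_0(s,a)-\frac{\sin\pi a}\pi\int_{-\infty}^0f(y)\,dy,\qquad f(y)=\frac{e^{(a+1)y}(\delta-e^y)^\nu}{e^y+s},\tag{12}$$

where $H_0$ is holomorphic and uniformly bounded for $|s|\le\frac12$, $a\in\mathcal A$.

ii) Let $b\ge\nu$ be a constant to be chosen. On $|\operatorname{Im}y|\le\pi$ define $\phi$ by $\phi(0)=\frac12$ and

$$\phi'(y)=b+\frac{2\nu}{\pi^2}\log\big(1+\delta^{-1/2}e^{y/2}\big)+\Lambda e^{y/2}.$$

Choose $y_0=-C_1\Lambda+O(1)$ with $\phi(y_0)\in\frac12+\mathbb Z$, where $C_1$ is large. The nodes are the points $y_k\in(y_0,0)$ at which $\phi$ is an integer. Their number is

$$\phi(0)-\phi(y_0)\le\frac{\Lambda^2}{2\pi^2\nu}+C\Lambda .$$

Put $E=e^{2\pi j\phi}$. On the strip $\operatorname{Re}e^{y/2}\ge0$, so $\operatorname{Re}\phi'\ge b+\nu\pi^{-2}\log_+(|e^y|/\delta)$. Integrating vertically gives

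$$|E(y)|\le e^{-b}\min\{1,\delta/|e^y|\}^\nu\qquad(\operatorname{Im}y\ge\pi/2).\tag{13}$$

Using the last term of $\phi'$ in place of the second gives

$$|E(y)|\le e^{-b}\delta^\nu\qquad(\operatorname{Im}y\ge\pi/4,\ |e^y|\ge1/8).\tag{14}$$

iii) Consider the rectangle $[y_0,0]\times[-\theta,\theta]$, with $\theta=\pi/2$ if $|\arg s|\le\pi/4$, and $\theta=\pi$ otherwise. In the first case $f$ has no pole in it. In the second it has one pole $y_*$, with $e^{y_*}=-s$ and $|\operatorname{Im}y_*|=\pi-|\arg s|$.

Let $\mathcal K=E/(E-1)$ above the real axis and $\mathcal K=1/(E-1)$ below it, so that $|\mathcal K(\bar y)|=|\mathcal K(y)|$. The residue theorem for $f/(E-1)$ gives

$$\sum_k\frac{f(y_k)}{\phi'(y_k)}-\int_{y_0}^0f\,dy=\oint f\mathcal K\,dy-2\pi j\,\mathcal K(y_*)\operatorname{Res}_{y_*}f,\tag{15}$$

the last term being absent in the first case.

On the vertical sides $|\mathcal K|\le1$. Indeed, $|\operatorname{Im}\phi'|\le\operatorname{Re}\phi'$ for $|\operatorname{Im}y|\le\pi/2$. Moving upward from a point where $\phi\in\frac12+\mathbb Z$, we therefore have $\operatorname{Re}E\le0$ until $\operatorname{Im}\phi=\frac14$, and $|E|\le e^{-\pi/2}$ afterward.

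Let $H_1(s,a)$ be the part of the contour integral with $\operatorname{Re}y=0$ and $|\operatorname{Im}y|\le\pi/2$. It is holomorphic and bounded for $|s|\le\frac12$. We define the approximant by replacing the integral in (12) with $\sum_kf(y_k)/\phi'(y_k)-H_1$ and dividing by $(s+\delta)^\nu$. Property (a) follows.

iv) We estimate the remaining terms, with constants independent of $b$. On the horizontal sides $|e^y+s|\ge C^{-1}(|e^y|+|s|)$. By (13) they contribute at most

$$Ce^{-b}\delta^\nu\int_0^\infty\frac{t^{\operatorname{Re}a}}{t+|s|}\,dt\le Ce^{-b}\delta^\nu|s^a| .$$

By (13), the same bound holds for the rest of the right side. The left side and $\int_{-\infty}^{y_0}f$ are $O(e^{(1+\operatorname{Re}a)y_0}/|s|)$, which is smaller still when $C_1$ is large.

The residue of $f$ has modulus at most $C|s^a||s+\delta|^\nu$. So the last term in (15) obeys the same bound, by (13) on $S_1$ and by (14) on $S_2$.

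Dividing by $|s^a||s+\delta|^\nu$ and choosing $b$ large proves (b). □

We now move $Q_*$ slightly into the discs, by a margin which absorbs the error in Lemma 6. Providing this margin at each of about $\Lambda$ dyadic scales produces the factor $\sqrt N$ in (10).

**Lemma 7** *Let $\kappa>0$. There is a constant $C_0$ with the following property. For every $p\ge2$ there exists $C$ such that, for large $\Lambda$, some real rational $Q_1$ of degree at most $\kappa\Lambda^2/\pi^2+C\Lambda$ satisfies*

$$|Q_1|\le C_0\ \text{ on the closed disc},\qquad\operatorname{dist}(Q_1,D)\le C\Lambda e^{-\Lambda}\ \text{ on the circle},$$

*except in the neighborhoods $|x|<e^{-p\Lambda}$ of the edges.*

*Proof* Put $\epsilon=\Lambda e^{-\Lambda}$. Everything done at $z_l$ is repeated at $\bar z_l$ by reflection.

i) We first multiply the vector $Y$ of Lemma 3 by scalar factors. For an edge of finite order we use $(1-z/z_l)^{-m-1/2}$. At an edge of infinite order the first column of $X$ is $x^{A_{11}}$ times that of $G$. There we use

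$$(1-z/z_l)^{-m}\exp\int\frac{A_{11}(t)}{t-z}\,dt,$$

where $A_{11}$ is regarded as a function of $z$, and the integral runs outward from $z_l$ along a short radial segment. The integral equals $-A_{11}\log x$ plus a holomorphic function, so the singularity at this edge is removed.

The resulting vector has finitely many zeros in the closed disc, and we divide them out. We obtain a real vector $\widehat Y$ whose components have ratio $Q_*$. Near an edge of finite order,

$$\widehat Y=k(x)\,x^{-1/2}X(x)\,(1,0)^\top,$$

with $k$ holomorphic and zero-free. Elsewhere on the closed disc $\widehat Y$ is holomorphic, and its first component does not vanish. Steps ii)–iv) concern one edge of finite order $\nu$.

ii) Let $\zeta=X_{12}/X_{11}$. For real $x\ne0$, Lemma 3(a) gives $\operatorname{Im}\zeta=-1/(2\rho|X_{11}|^2)$. With $b=1/(4\max\rho)$, the subharmonic function $\operatorname{Im}\zeta+b|X_{11}|^{-2}$ is therefore negative for real $x\ne0$. By continuity it is at most $C_2\operatorname{Im}x$ on the upper semicircle $|x|=r_0$, for some $C_2$. By (9) it is $O(|x|^{-2\beta})$, where $2\beta<1$. The Phragmén–Lindelöf principle gives

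$$\operatorname{Im}\zeta+b|X_{11}|^{-2}\le C_2\operatorname{Im}x$$

on the upper half-disc.

Let $Q[\tau]$ be the second component of $X(1,\tau)^\top$ divided by the first. As $\det X=j$, we have $Q[\tau]-Q_*=j/\big(X_{11}^2(\tau^{-1}+\zeta)\big)$. Therefore

$$\operatorname{Im}\tau/|\tau|^2\ge C_2\operatorname{Im}x\quad\Longrightarrow\quad|Q[\tau]-Q_*|\le1/b .\tag{16}$$

Moreover, (5) and Lemma 3(a) show that $Q[\tau]\in D$ whenever $x\neq0$ is real and $\operatorname{Im}\tau\ge0$.

iii) Let $\delta=e^{-\Lambda/\nu}$ and $n_0=\lceil\log_2(1/\delta)\rceil$. The margin is

$$\tau(x)=-\delta^\nu\sum_{n=0}^{n_0}\frac1{x+j2^n\delta}.$$

On $S_2$ we have $\tau=O(\epsilon)$. On $S_1$,

$$|\tau|\le2\delta^{\nu-1},\qquad\operatorname{Im}\tau\ge\frac{\delta^\nu}{C(|x|+\delta)},\qquad\frac{\operatorname{Im}\tau}{|\tau|^2}\ge\frac{\operatorname{Im}x}{C\epsilon}.\tag{17}$$

The first estimate is a geometric sum. The second comes from one term with $2^n\delta\asymp|x|+\delta$, since all terms have positive imaginary part. The third follows from the Cauchy–Schwarz inequality.

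iv) Let $\mathcal A$ be a contour in the strip $-1<\operatorname{Re}a<0$ which encloses the spectra of all $A(x)-\frac12I$. With $R$ from Lemma 6, put

$$Z_l=k\,G\,R\big(x,A-\tfrac12I\big)\,(1,\tau)^\top .$$

Since $A$ is traceless, its resolvent is $(aI+A)/(a^2+\det A)$. The Cauchy formula and Lemma 6 therefore give, on $S_1\cup S_2$,

$$Z_l=k\,x^{-1/2}X\,\big((1+d_0)I+d_1A\big)(1,\tau)^\top,\qquad|d_0|+|d_1|\le C\eta\Big(\frac\delta{|x|+\delta}\Big)^\nu .$$

In particular $Z_l=\widehat Y+O(\epsilon)$ on $S_2$.

On $S_1$ write $((1+d_0)I+d_1A)(1,\tau)^\top=\lambda\,(1,\tau')^\top$. Then $\lambda=1+O(\eta)$, and

$$\tau'-\tau=\lambda^{-1}d_1\big(A_{21}-2A_{11}\tau-A_{12}\tau^2\big).$$

By (17) and the definition of $\nu$, the bracket is $O((|x|+\delta)^{\nu-1})$. Thus $|\tau'-\tau|\le\frac12\operatorname{Im}\tau$ once $\eta$ is fixed small enough.

It follows that $\operatorname{Im}\tau'>0$, and by (17) that (16) applies to $\tau'$ for large $\Lambda$. So the ratio of the components of $Z_l$ is bounded by $\|Q_*\|_\infty+1/b$ on $S_1$, and it lies in $D$ for real $x\in S_1$. Also $\|Z_l\|\ge C^{-1}|x|^{\beta-1/2}\ge C^{-1}$. Hence the first component of $Z_l$ is bounded away from zero on $S_1$.

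v) Fix $r_1>0$ so small that, in the disc $|z|<1+r_1$, each annulus $r_0/2\le|x|\le r_0$ lies in $S_2$, and $\widehat Y$ is holomorphic outside the sets $|x|\le r_0/2$ around the edges of finite order. Join the $Z_l$ to $\widehat Y$ by fixed smooth cut-off functions which vary only inside these annuli. The $\bar\partial$-derivative created in this way is $O(\epsilon)$, and so is its Cauchy transform. Subtracting that transform gives a meromorphic vector on $|z|<1+r_1$. It has at most

$$2\sum_l\frac{\Lambda^2}{2\pi^2\nu_l}+C\Lambda=\frac{\kappa\Lambda^2}{\pi^2}+C\Lambda$$

poles, counted with multiplicity and jointly for both components.

Choose a circle of radius between $1+r_1/2$ and $1+r_1$ at distance at least $C^{-1}\Lambda^{-2}$ from the poles of all $Z_l$. On it the vector is bounded by $\Lambda^C$. Inside, the vector is the sum of its principal parts and its Cauchy integral. We replace the latter by its Taylor polynomial of degree $C\Lambda$, with error $O(\epsilon)$ on the closed unit disc.

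This gives a rational vector $Z$ which, on the closed disc, equals $Z_l+O(\epsilon)$ near the edges of finite order and $\widehat Y+O(\epsilon)$ elsewhere. Replacing $Z$ by $(Z+Z^\#)/2$ preserves these estimates and the pole count. Let $Q_1$ be the second component of $Z$ divided by the first. The lower bounds on the first components prove the lemma, with $C_0=\|Q_*\|_\infty+1/b+1$. □

It remains to remove the exceptional neighborhoods, where $Q_1$ may even have poles.

**Lemma 8** *Let $\kappa>0$. For large $\Lambda$ there exists $Q\in RH_\infty$ of degree at most $\kappa\Lambda^2/\pi^2+C\Lambda$ with $\Delta(Q)\le C\Lambda e^{-\Lambda}$.*

*Proof* i) Take $Q_1$ from Lemma 7, with $p$ to be chosen. Put $\epsilon=\Lambda e^{-\Lambda}$, $\lambda=e^{-p\Lambda/2}$, and $Q_2(z)=Q_1(e^{-\lambda^2}z)$. Then $|Q_2|\le C_0$ on the whole closed disc.

Let $z$ be a point of the circle at angular distance at least $2\lambda$ from the edges. In the coordinate $x$ centered at $z$, consider the half-disc of radius $\lambda$. There $\operatorname{dist}(Q_1(\cdot),D(z))$ is subharmonic and bounded, and it is $O(\epsilon+\lambda)$ on the diameter. The semicircle has harmonic measure $O(\lambda)$ at $x=j\lambda^2$. Hence $\operatorname{dist}(Q_2(z),D(z))\le C\epsilon$.

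ii) By Lemma 1 there are points $q_l$ and a number $r>0$ such that the disc of radius $r$ around $q_l$ lies in both $D_\pm$ for $|x|\le r$. For small $\eta>0$ put

$$\zeta_l=\eta\prod_{n=0}^{\lceil\log_2(1/\lambda)\rceil}\frac{1+s/(2^n\lambda)}{1+s/((1+\eta)2^n\lambda)},\qquad s=\frac{z_l-z}{z_l+z}.$$

On the circle $s$ is imaginary. With $t=|s|/(2^n\lambda)$, the argument of the $n$th factor has modulus at most $\eta\min\{t,1/t\}$. Its squared modulus lies between 1 and $1+3\eta\min\{1,t^2\}$, and is at least $1+\eta/2$ if $t\ge1$. Consequently:

- $|\arg\zeta_l|\le4\eta$ on the circle, and hence in the disc;
- $|\zeta_l|\le2\eta$ for real $|x|\le2\lambda$;
- $|\zeta_l|\ge e^\Lambda$ on the circle outside $|x|<r$, if $p$ is large enough in terms of $\eta$.

iii) Summing over all $2J$ edges, with conjugate data at conjugate edges, put

$$Q=Q_2+\sum_l\frac{q_l-Q_2}{1+\zeta_l}.$$

Then $Q\in RH_\infty$ and $\deg Q\le\deg Q_1+C\Lambda$. Outside the arcs $|x|<r$ we have $Q=Q_2+O(\epsilon)$. For $|x|\le2\lambda$ we have $Q=q_l+O(\eta)+O(\epsilon)$.

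For $2\lambda\le|x|\le r$ put $t=1/(1+|\zeta_l|)$. Then $|(1+\zeta_l)^{-1}-t|\le4\eta t$, so

$$Q=(1-t)\,Q_2+t\,\big(q_l+O(\eta)\big)+O(\epsilon).$$

The terms $O(\eta)$ depend only on $C_0$ and the $q_l$, and not on $p$. We first fix $\eta$ so that they are smaller than $r$, and then fix $p$. Convexity of $D$ gives $\Delta(Q)\le C\epsilon$. □

*Proof of Theorem 1* i) Let $\kappa>0$. The lower bound follows from (2) and Lemma 5. For the upper bound apply Lemma 8 with $\Lambda=\pi\sqrt{N/\kappa}-C_3$. If the constant $C_3$ is large, the resulting controller has order at most $N$, and (2) gives (10).

ii) Let $\kappa=0$. Near every edge $Q_*=G_{21}/G_{11}$. Being bounded, $Q_*$ is therefore holomorphic on a neighborhood of the closed disc. On the first arc, (4) gives $Q_*=c_1+\rho_1^2/(\overline{Q_*}-\bar c_1)$. Replacing $\overline{Q_*(z)}$ by $\overline{Q_*(1/\bar z)}$, and the coefficients by their rational extensions, continues $Q_*$ meromorphically to the Riemann sphere. So $Q_*\in RH_\infty$. By continuity $\Delta(Q_*)=0$. □

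## 5 Applications

For $\kappa>0$, Theorem 1 shows that the smallest order which achieves $\gamma_\infty+\epsilon$ is

$$N(\epsilon)=\frac\kappa{\pi^2}\Big(\log\frac1\epsilon+\log\log\frac1\epsilon+O(1)\Big)^2 .\tag{18}$$

This also quantifies [1, Remark 5] in our setting. Riccati synthesis with rational weights returns a controller whose order is at most that of the plant plus that of the weights. If it is to solve (1) to accuracy $\epsilon$, the weights need at least $(\kappa/\pi^2-o(1))\log^2(1/\epsilon)$ states, however they are chosen.

### 5.1 Hard constraints

As in [1], one may minimize the largest norm among some of the channels, subject to $\|T_i\|_{\infty,\Omega_i}\le r$ for the others. Let $v_N$ be the value at order $N$, and $v_\infty$ its limit.

**Corollary 1** *Suppose that $v_\infty>0$ and that some controller satisfies the constraints strictly. Divide the objective channels by $v_\infty$ and the others by $r$. If the resulting program (1) satisfies (A1), (A2) and $\kappa>0$, then $v_N-v_\infty\asymp\sqrt Ne^{-\pi\sqrt{N/\kappa}}$.*

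*Proof* The scaled program has $\gamma_\infty=1$ and $\gamma_N\le v_N/v_\infty$. This gives the lower bound. Conversely, let $Q_0$ be strictly feasible and let $\gamma(Q)\le1+\epsilon$. For a suitable $C$ and small $\epsilon$, the parameter $(1-C\epsilon)Q+C\epsilon Q_0$ is strictly feasible. Its objective is at most $v_\infty+O(\epsilon)$, and its degree is at most $\deg Q+\deg Q_0$. □

### 5.2 Piecewise templates

In two cases the order of an edge can be found without knowing $Q_*$.

**Proposition 1** *Assume (A1) and (A2).*

*(a) If at $\omega_l$ one of the two discs lies in the interior of the other, then $\nu_l=1$.*

*(b) Suppose $T_i=W_i^{-1}T$ for one scalar channel $T$ and rational templates $W_i$. Then $\nu_l-1$ is the order of vanishing of $|W_{l+1}(j\omega)/W_l(j\omega)|-1$ at $\omega_l$.*

*Proof* In case (a), (8) gives $\operatorname{tr}M(0)>2$. So the real matrix $A(0)$ has nonzero imaginary eigenvalues, and it cannot be triangular.

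In case (b) we have $c_+\equiv c_-$, and computation gives

$$A_0=\frac1{2\pi}\log\frac{\rho_+}{\rho_-}\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad A_{21}=\frac{B_{11}^2+B_{21}^2}{2\pi}\log\frac{\rho_+}{\rho_-}.$$

The ratio of the radii is the ratio of the moduli of the templates. □

In case (b) we have $\gamma_0=0$, so (A2) only requires $\gamma_\infty>0$. Under (A1), a template made of straight lines in the Bode diagram, with $J_0$ jumps and $J_1$ corners, then has

$$\kappa=J_0+\tfrac12J_1 .$$

The plant, the heights of the jumps and the slopes do not affect the exponent in (10).

### 5.3 An explicit example

Consider the plant $P(s)=(1-s)/(1+s)$, with sensitivity $S=(1+PK)^{-1}$, and the program

$$\text{minimize }\|S\|_{\infty,[0,1]}\quad\text{subject to }\|KS\|_{\infty,[1,\infty]}\le1 .$$

Here $P=z$, $KS=Q$ and $S=1-zQ$. Put $a=e^{j\pi/5}$ and $v=|a-1|=(\sqrt5-1)/2$. Define $\Theta$ by

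$$\frac{1-\bar a\,\Theta}{1-a\,\Theta}=\Big(\frac{1+jz}{1-jz}\Big)^{2/5}.$$

Then $\Theta(0)=0$, $\Theta(j)=a$, $\Theta(-j)=\bar a$, $\Theta(1)=1-v$ and $\Theta(-1)=-1$. So $\Theta$ maps the disc conformally onto the crescent $\{|\Theta|<1,\ |\Theta-1|>v\}$. The low band is sent to the arc $|\Theta-1|=v$, and the high band to the arc $|\Theta|=1$. Let

$$Q_*=\frac\Theta z,\qquad h=\frac{-z}{(\Theta-a)(\Theta-\bar a)} .$$

Near the edges $|h|\asymp|x|^{-2/5}$, so $h\in H^1$.

Take $c=1/z$, $\rho=v$ on the low band, and $c=0$, $\rho=1$ on the high band. On these two bands, respectively,

$$h(Q_*-c)=\frac1{1-|\Theta|^2}>0,\qquad h(Q_*-c)=\frac1{2\operatorname{Re}(a-\Theta)}>0 .$$

Thus (4) holds, and $\int h(Q-c)\,d\theta=\int\rho|h|\,d\theta$ for every $Q\in RH_\infty$. No feasible $Q$ can therefore have objective below $v$. The Fejér means of the continuous function $Q_*$ are feasible and converge uniformly, so $v_\infty=v$.

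The parameter $Q=0$ is strictly feasible, and (A1) is clear. Hypothesis (A2) holds because the two open discs overlap at the edge. On the low band $|h|(1-|Q_*|^2)=1/v$, so $\nu_1=1$ by (6) and Remark 2. Corollary 1 gives

$$v_N-\frac{\sqrt5-1}2\asymp\sqrt N\,e^{-\pi\sqrt N}.$$

The optimal Youla parameter has a branch point with exponent $2/5$. Yet the rate is the same as for a jump in a scalar template, where $Q_*$ is discontinuous.

## 6 Conclusion

For single-loop programs with one channel on each band of a partition, and under (A1) and (A2), we have determined the loss due to finite controller order up to a constant factor. By (18), an edge of order $\nu$ costs asymptotically $\log^2(1/\epsilon)/(\pi^2\nu)$ states at accuracy $\epsilon$, and the costs of different edges add up.

The lower bound applies to every controller of the given order, structured or not. The upper bound is an existence result for unstructured controllers, since its construction starts from $Q_*$. We have not treated the case $\gamma_\infty=\gamma_0$, several channels on one band, or multivariable controllers. The last two occur in the flight control program of [1], and the rate for such programs remains open.
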